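\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,natbib,titlesec}
\usepackage[left=4cm,right=4cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\bin}{\{0,1\}^{\mathbb{N}}}
\titleformat{\section}{\small\centering\rmfamily}{\thesection}{1em}{}
\titleformat{\subsection}{\normalsize\itshape}{\thesubsection}{1em}{}

\begin{document}
\title{\normalsize\bfseries A NOTE ON THE CONSISTENCY OF THE HISTOGRAM\\ FOR BINARY SEQUENCES}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of Bharath's necessary and sufficient condition for mean-square consistency of the histogram on $\bin$. The estimate is written as a deterministic factor, which converges by the definition of the density, times a binomial variable rescaled to have mean one. Both implications then follow from a single chain of equivalences. At a zero of the density the condition is shown to be sufficient but not necessary, and the exact condition is found.
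\end{abstract}

\section{INTRODUCTION}
We consider the histogram estimate of a density $f$ on the space $\bin$ of infinite binary sequences. The main result of \citet[Theorem 2]{B} states that, at a continuity point $x$ of $f$, the estimate is consistent in mean square precisely when the sample size times the dominating measure of the cell containing $x$ tends to infinity. The proof there splits the error into squared bias and variance. The bias is controlled by a differentiation lemma, adapted from \citet{DN}, for partitions whose mesh shrinks as in \citet{O}. The variance is then examined once for each implication. This split is the standard route to consistency of density estimates; see \citet{R} and \citet{PR}.

We factor the estimate instead of splitting its error. One factor contains the dominating measure and is not random. The other contains the sample, has mean exactly one, and does not involve the dominating measure. No bias term arises, and only the variance of a binomial variable has to be known. The ingredients are classical: this variance also appears in \citet{B}, and a factorization of the same kind underlies the consistency proof of \citet{LQ} for the nearest-neighbour estimate. Our contribution is limited to the shorter argument they give for the histogram, and to the treatment of the zeros of $f$. The next two sections fix the setting, Section 4 contains the proof, and the last section compares it with the usual one.

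\section{SETUP AND TWO ISSUES}
Let $\lambda$ be a Borel measure on $\bin$, and let $x_1,\ldots,x_N$ be independent observations from a Borel probability measure $\mu\ll\lambda$. As in \citet{B}, the sample size is $N=2^k$. All limits are taken as $k\to\infty$.

Two points about the original theorem need attention. First, its statement does not mention the condition $f(x)>0$, although continuity is defined in that paper only for functions with values in $(0,\infty)$. Without this condition necessity is false (Remark \ref{zero}). To cover either reading, we allow $f(x)=0$ and settle that case too. Second, necessity is inferred there from an upper bound on the variance, whereas a lower bound is required. When $f(x)>0$, the exact variance formula in the second half of that proof repairs the step. We use no result of that paper below.

\section{PRELIMINARIES ON $\bin$}
\subsection{Cylinders}
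For a finite binary word $\tau$, the cylinder $[\tau]$ consists of the infinite sequences beginning with $\tau$. As in \citet{B}, every cylinder is assumed to have positive and finite $\lambda$-measure. The cells of the histogram are the $2^k$ cylinders given by words of length $k$. We fix $x\in\bin$ and write $C_k$ for the cell containing $x$.

\subsection{Density and continuity}
The density at $x$ is defined in \citet[equation (3.5)]{B} by
\begin{equation}\label{density}
f(x)=\lim_{k\to\infty}a_k,\qquad\text{where}\quad a_k=\frac{\mu(C_k)}{\lambda(C_k)},
\end{equation}
provided that the limit exists and is finite. This is the only property of $f$ that we use.

\begin{remark}\label{version}
One may instead start from any version $f$ of $d\mu/d\lambda$ that is continuous at $x$. Then (\ref{density}) still holds: $a_k$ is the $\lambda$-average of $f$ over $C_k$, so
\[
|a_k-f(x)|\le\sup_{t\in C_k}|f(t)-f(x)|,
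\]
and continuity at $x$ says exactly that the right side tends to $0$.
\end{remark}

\section{HISTOGRAM ESTIMATE AND MAIN RESULT}
Let $S_k$ be the number of observations that fall in $C_k$. It is binomial with parameters $N$ and $\mu(C_k)$, and the histogram estimate at $x$ is
\[
f_N(x)=\frac{S_k}{N\lambda(C_k)}.
\]

\begin{theorem}\label{main}
Suppose that (\ref{density}) holds with $f(x)$ finite, as it does whenever $f$ is continuous at $x$.
\begin{enumerate}
\item[(i)] If $f(x)>0$, then $E\left([f_N(x)-f(x)]^2\right)\to0$ if and only if $N\lambda(C_k)\to\infty$.
\item[(ii)] If $f(x)=0$, then $E\left([f_N(x)-f(x)]^2\right)\to0$ if and only if $a_k/(N\lambda(C_k))\to0$. In particular, $N\lambda(C_k)\to\infty$ remains sufficient.
\end{enumerate}
\end{theorem}

\begin{proof}
When $\mu(C_k)>0$, put $Z_k=S_k/(N\mu(C_k))$. Since $S_k$ has mean $N\mu(C_k)$ and variance $N\mu(C_k)(1-\mu(C_k))$, we have $E(Z_k)=1$ and
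\begin{equation}\label{key}
f_N(x)=a_kZ_k,\qquad E\left([Z_k-1]^2\right)=\frac{1}{N\mu(C_k)}-\frac1N .
\end{equation}

(i) Here $a_k\to f(x)\in(0,\infty)$, so (\ref{key}) applies for all large $k$, and
\[
f_N(x)\xrightarrow{L^2}f(x)
\iff Z_k\xrightarrow{L^2}1
\iff N\mu(C_k)\to\infty
\iff N\lambda(C_k)\to\infty .
\]
The middle equivalence is the second formula in (\ref{key}). The outer two follow on multiplying by $1/a_k$ in one direction and by $a_k$ in the other, both being numerical sequences with positive finite limits.

(ii) Here the mean-square error is
\[
E\left(f_N(x)^2\right)=\frac{a_k}{N\lambda(C_k)}+\left(1-\frac1N\right)a_k^2 .
\]
This follows from (\ref{key}) if $\mu(C_k)>0$, and both sides vanish otherwise. The last term tends to $0$ because $a_k\to0$.
\end{proof}

\begin{remark}\label{zero}
Positivity cannot be dropped from (i). Let $\lambda$ be the fair coin-tossing measure, and let $\mu$ have the continuous density $f(t)=2\sum_{i\ge1}t(i)2^{-i}$. Both are probability measures that have no atoms and charge every cylinder. At $x=(0,0,\ldots)$ we have $f(x)=0$ and $a_k=\sum_{i>k}2^{-i}=2^{-k}$. Although $N\lambda(C_k)=1$ for every $k$, the estimate is consistent at $x$ by (ii).
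\end{remark}

\section{DISCUSSION}
The theorem is elementary, and the simplification lies in the steps that are removed. The metrics, the mesh and the two lemmas of \citet{B} are not needed. With definition (\ref{density}) nothing takes their place, and for a continuous version of the derivative the single inequality of Remark \ref{version} does. Compared with the textbook argument, the proof of (i) also dispenses with the bias--variance decomposition and with separate limits for its two terms. It reduces the theorem to the fact that a relative frequency, divided by its probability, tends to $1$ in mean square exactly when the expected count tends to infinity. The role of positivity is then visible: it is what allows us to divide by $a_k$.

The hypotheses are weaker as well. The proof uses neither continuity of $f$ nor the assumption, made in \citet{B}, that the measures have no atoms. For the asymptotic law of the ordinary histogram without continuity assumptions, see \citet{LS}.

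Finally, the relation $N=2^k$ entered the proof only through $1/N\to0$, so Theorem \ref{main} holds for any sample sizes $N=N_k\to\infty$. This matters for the fair coin-tossing measure, where $\lambda(C_k)=2^{-k}$. At a point of positive density the estimate is then consistent in mean square if and only if $N_k/2^k\to\infty$, a condition that the choice $N_k=2^k$ does not meet.

\end{document}
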